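# Simple algorithms for the incremental facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the incremental facility location problem, customers are served one after another and assignments are final. For every $\ell$, the cost of serving the first $\ell$ customers is compared with the cheapest way of serving any $\ell$ customers. Arulselvan, Maurer and Skutella showed that an $\alpha$-approximation algorithm for fixed $\ell$ yields a competitive ratio of $4\alpha$. Using a known 2-approximation, they deduced a polynomial-time ratio of 8 for metric service costs. We give short, self-contained proofs of both statements from one idea: the money already spent sets the budget for the next purchase. The factor $4\alpha$ follows by inspecting two consecutive purchases. For metric costs, the same idea turns the usual greedy algorithm into a 7.5-competitive algorithm that needs no approximation subroutine. We also show that no ratio below 4 is achievable on all metric instances.

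**Keywords:** facility location, outliers, incremental solution, greedy algorithm, competitive ratio

## 1 Introduction

An instance of uncapacitated facility location consists of $m$ facilities with opening costs, $n$ customers, and a service cost for each facility-customer pair. The robust problem $\ell$-RFLP of Charikar et al. [2] asks for the cheapest way to serve $\ell$ customers of our choice. The incremental problem IncFLP of Arulselvan, Maurer and Skutella [1] asks for a single order of opening facilities and serving customers that is good for all $\ell$ at once.

The main theorem of [1] (Theorem 4.4 there) turns any algorithm $A$ for the RFLP into an incremental solution whose first $\ell$ customers cost at most four times what $A$ pays for $\ell$ customers. For metric costs, this gives a ratio of 8 in polynomial time. In this note we prove both the reduction and the polynomial-time bound by more direct means.

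### Motivation

The IncFLP models a network that is rolled out in stages, where the planner does not know how far the funds will reach. A greedy planner would always make the purchase with the lowest cost per new customer. This fails because a very expensive facility can be a bargain per customer and still be ruinous if the rollout stops after its first customer. The natural remedy is to postpone a large purchase until a comparable amount has been spent. We show that this remedy is all that is needed.

### Previous work

Charikar et al. [2] gave a 3-approximation for the metric RFLP, and Jain et al. [6] gave a 2-approximation. The latter guesses the most expensive facility of an optimal solution and runs a dual-fitting algorithm in which customers can switch facilities. A recent preprint of Luo [9] gives a factor below 1.52.

The framework of [1] selects solutions of geometrically decreasing cost in a backward pass, merges them in a forward pass, and bounds the result by induction. It adapts the doubling method of Chrobak et al. [3, 4] and Lin et al. [7]. The shortest earlier argument we know is the standard form of that method: take the largest solution within each budget $2^b$ and sum a geometric series. In either form, the ratio 8 rests on the 2-approximation of [6]. Related orderings were studied by Mettu and Plaxton [10] for medians and by Disser et al. [5] for knapsacks of unknown capacity.

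Several of our ingredients are borrowed. Our first algorithm is a variant of doubling. Our second is Algorithm 1 of Jain et al. [6] with a spending limit added, and we use the triangle inequality as in their Lemma 2. Concentrating on the customers nearest to a facility is in the spirit of the filtering of Lin and Vitter [8]. Our lower bound combines the cluster instances of [1] with the online bidding argument in [3], which is credited there to Azar.

### Contribution

We prove the guarantee of [1, Theorem 4.4], for a different algorithm, in one paragraph (Theorem 4.1). The proof uses no rounding of costs, geometric series or merging phase.

The main simplification concerns the polynomial-time bound. For metric costs, a single greedy pass is 7.5-competitive (Theorem 4.2). It does not solve any RFLP, guess a facility or reassign a customer, and its analysis uses no linear program and no outside result. The gain is in simplicity rather than in the constant, since Theorem 4.1 combined with [9] gives a ratio below 6.08.

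Finally, we raise the numerically obtained lower bound of about 3 in [1] to 4 (Theorem 5.1). The factor in Theorem 4.1 is therefore best possible.

### Organization

Section 2 fixes the notation. Section 3 states the two algorithms and Section 4 analyzes them. Section 5 contains the lower bound, and Section 6 closes with open questions.

## 2 Problem definition

Let $F$ be the set of $m$ facilities and $R$ the set of $n$ customers. Opening costs $c_F(i)$ and service costs $c_S(i,j)$ are nonnegative rationals. The service costs are *metric* if
$$c_S(i',j)\le c_S(i',j')+c_S(i,j')+c_S(i,j)\qquad\text{for all } i,i'\in F,\ j,j'\in R. \tag{1}$$
A solution of the $\ell$-RFLP opens some facilities and assigns $\ell$ customers to them. Its cost is the sum of its opening and service costs, and $OPT_\ell$ denotes the minimum cost.

An *incremental solution* is an order $j_1,\dots,j_n$ of the customers together with nonempty sets $F_1\subseteq\dots\subseteq F_n\subseteq F$. Its cost for $\ell$ customers is
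$$ALG_\ell=\sum_{i\in F_\ell}c_F(i)+\sum_{k=1}^{\ell}\min_{i\in F_k}c_S(i,j_k).$$
It is *$\rho$-competitive* if $ALG_\ell\le\rho\, OPT_\ell$ for $\ell=1,\dots,n$.

## 3 Algorithms *Buy* and *Greedy*

Both algorithms work in rounds. A round opens some facilities, appends at least one new customer to the order, and pays at least the resulting opening and service costs. Customers of the same round are ordered arbitrarily, and $F_k$ is the set of facilities open after the round that serves $j_k$.

The variable $P$ holds the total paid so far. We write $P_t$ for its value after round $t$, with $P_0=0$. If round $T$ serves the $\ell$-th customer, then
$$ALG_\ell\le P_T. \tag{2}$$

The first algorithm uses an arbitrary algorithm $A$ for the RFLP. For $k=1,\dots,n$, let $A(F,R,k)$ open the facilities $Z_k$ and serve the $k$ customers $M_k$ at total cost $a_k$.

**Algorithm *Buy*.** Start with $P:=0$. While the number $s$ of served customers is less than $n$:

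1. If $a_k\le P$ for some $k>s$, choose the largest such $k$. Otherwise choose $k>s$ with $a_k$ smallest.
2. Open $Z_k$, serve the unserved customers of $M_k$ from $Z_k$, and add $a_k$ to $P$.

After this round at least $k>s$ customers are served.

The second algorithm uses no subroutine. A *star* $(i,S)$ consists of a facility $i$ and a nonempty set $S$ of unserved customers. Its *cost* is $\sum_{j\in S}c_S(i,j)$, plus $c_F(i)$ if $i$ is not yet open. Its *price* is its cost divided by $|S|$. A star is *admissible* if $|S|=1$ or its cost is at most $P/2$.

**Algorithm *Greedy*.** Start with $P:=0$. While some customer is unserved:

1. Choose an admissible star $(i,S)$ of lowest price.
2. Open $i$, serve $S$ from $i$, and add the cost of the star to $P$.

The cost and price of a round are those of its star. For given $i$ and $|S|$, the cheapest star consists of the unserved customers nearest to $i$. After sorting the customers once for each facility, a round therefore takes $O(mn)$ arithmetic operations.

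The chosen star satisfies
$$c_S(i,j)\le \text{price of }(i,S)\qquad\text{for all } j\in S. \tag{3}$$
This is clear if $|S|=1$. Otherwise, deleting a customer who violates (3) would leave an admissible star of lower price.

## 4 Analysis

We begin with the reduction, which does not require metric costs.

**Theorem 4.1.** *For every algorithm $A$ for the RFLP, Algorithm Buy satisfies $ALG_\ell\le 4a_\ell$ for $\ell=1,\dots,n$.*

*Proof.* Let round $T$ serve the $\ell$-th customer. In every round $t\le T$, the index $\ell$ is a candidate in step 1, so the round pays at most $\max\{P_{t-1},a_\ell\}$. Hence $\max\{P,a_\ell\}$ at most doubles in each of these rounds. If $T=1$, we are done. Otherwise round $T-1$ chose an index smaller than $\ell$, so it began with $P<a_\ell$. Only two rounds follow that moment, so $P_T\le 4a_\ell$, and (2) applies. $\square$

An $\alpha$-approximation algorithm $A$ thus gives a $4\alpha$-competitive solution, in polynomial time if $A$ runs in polynomial time. An exact algorithm gives a 4-competitive solution.

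We now obtain the polynomial-time bound without any algorithm $A$.

**Theorem 4.2.** *For metric service costs, Algorithm Greedy computes a 7.5-competitive incremental solution with $O(mn^2)$ arithmetic operations.*

Fix $\ell$, and let round $T$ serve the $\ell$-th customer. Fix an optimal solution of the $\ell$-RFLP, with opening cost $\Phi$ and service cost $\Gamma$, and call its $\ell$ customers *marked*. Put
$$\theta=\Phi+\tfrac23\Gamma .$$
A round is *early* if it begins with $P<2\theta$, and *late* otherwise. All early rounds precede all late ones. We bound the two kinds separately.

**Lemma 4.3.** *The early rounds before round $T$ cost at most $3\Phi+2\Gamma$ in total.*

*Proof.* When such a round begins, at most $\ell-2$ customers are served, so two marked customers are unserved. One of them has service cost at most $\Gamma/2$ in the optimal solution, and so forms a one-customer star of price at most $\theta$. If the round serves one customer, it therefore costs at most $\theta$. Otherwise it costs at most $P/2<\theta$. In both cases it ends with $P<3\theta=3\Phi+2\Gamma$. $\square$

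**Lemma 4.4.** *The late rounds before round $T$ cost at most $2\Phi+3\Gamma$ in total.*

*Proof.* Assume that there is such a round. Let $s$ be the number of customers served in early rounds, and let $W$ be the set of marked customers not among them, so that $|W|\ge\ell-s$. For $j\in W$, let $\beta_j$ be the highest price of a late round up to and including the round that serves $j$.

Let every customer pay the price of its round. The late rounds before $T$ are then paid for by customers in positions $s+p$ with $1\le p\le\ell-s$. The $p$-th member of $W$ to be served has position at least $s+p$, so its $\beta$-value is at least the payment at position $s+p$. It therefore suffices to show that $\sum_{j\in W}\beta_j\le2\Phi+3\Gamma$.

Consider a facility $i$ of the optimal solution that serves $k\ge1$ customers of $W$ in that solution. Number them $1,\dots,k$ so that their service costs satisfy $d_1\le\dots\le d_k$. Put
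$$f=c_F(i),\qquad D=d_1+\dots+d_k,\qquad h=\lceil k/2\rceil,\qquad r=\frac{f+d_1+\dots+d_h}{h},$$
and let $K=\{1,\dots,h\}$ be the nearer half of these customers.

As long as all of $K$ is unserved, the star $(i,K)$ has price at most $r$ and is admissible in every late round. For $h=1$, admissibility holds by definition. For $h\ge2$ we have $h/k\le 2/3$, so the star costs at most $f+\frac23D\le\theta\le P/2$.

Let $u$ be the first customer of $K$ to be served, say from facility $i'$. All late rounds up to and including the round of $u$ have price at most $r$. Thus $\beta_u\le r$, and $c_S(i',u)\le r$ by (3). Afterwards $i'$ is open, so by (1) every unserved $j\in\{1,\dots,k\}$ forms an admissible star $(i',\{j\})$ of price at most $r+d_u+d_j$. Hence $\beta_j\le r+d_h+d_j$ for all $j\ne u$.

Since $k\le2h$ and $k-1\le2(k-h)$, we obtain
$$\sum_{j=1}^k\beta_j\le kr+(k-1)d_h+D\le 2(f+d_1+\dots+d_h)+2(d_{h+1}+\dots+d_k)+D=2f+3D.$$
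Summing over the facilities $i$ completes the proof. $\square$

*Proof of Theorem 4.2.* The two lemmas give $P_{T-1}\le5(\Phi+\Gamma)=5\,OPT_\ell$. When round $T$ begins, some marked customer is unserved and forms a one-customer star of price at most $OPT_\ell$. So round $T$ costs at most $OPT_\ell$ if it serves one customer, and at most $P_{T-1}/2\le 2.5\,OPT_\ell$ otherwise. By (2), $ALG_\ell\le7.5\,OPT_\ell$. The running time follows because there are at most $n$ rounds. $\square$

## 5 Lower bound

The following result is not needed for the upper bounds. It shows that the factor in Theorem 4.1 cannot be reduced, whatever the running time.

**Theorem 5.1.** *For every $\rho$ with $1\le\rho<4$, some metric instance has no $\rho$-competitive incremental solution.*

*Proof.* For $i=1,\dots,m$, let facility $i$ have opening cost $i$ and its own $2^{i-1}$ customers at service cost 0. All other service costs are $4m$, so (1) holds. Suppose that a $\rho$-competitive solution exists.

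For an integer $x$ with $0\le x<m$, we have $OPT_{2^x}\le x+1$. The first $2^x$ customers therefore cost less than $4m$, and each is served by its own facility. Facilities $1,\dots,x$ own only $2^x-1$ customers, so $F_{2^x}$ contains a facility larger than $x$.

Put $x_0=0$. While $x_t<m$, let $x_{t+1}$ be the largest facility in $F_{2^{x_t}}$. This gives a sequence $x_0<x_1<\dots<x_N=m$. Since $F_{2^{x_t}}$ contains $x_1,\dots,x_{t+1}$,
$$x_1+\dots+x_{t+1}\le\rho\,(x_t+1)\qquad\text{for } 0\le t<N. \tag{4}$$
In particular, $x_{t+1}+1\le5(x_t+1)$, so $m<5^N$. By choosing $m$ large, we can make $N$ as large as we wish.

Put $y_t=x_1+\dots+x_t-\rho$, which is positive for $t\ge3$. For $3\le t<N$, let $q_t=y_{t+1}/y_t>1$. For $4\le t<N$, inequality (4) reads $y_{t+1}\le\rho(y_t-y_{t-1})$. Together with $1-1/q\le q/4$ for $q>0$, this gives
$$q_t\le\rho\Bigl(1-\frac1{q_{t-1}}\Bigr)\le\frac{\rho}{4}\,q_{t-1}.$$
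The first inequality shows that $q_4<4$. Hence $1<q_{N-1}\le4(\rho/4)^{N-5}$, which is false for large $N$. $\square$

## 6 Conclusions

Letting past spending set the next budget gives the factor 4 of [1] in one paragraph. For metric costs, it also gives a polynomial-time ratio below 8 from a single greedy pass. Without a limit on running time, the best ratio achievable on all instances is exactly 4. We do not know whether the bound 7.5 is tight for *Greedy*, or whether the ratio 4 can be reached in polynomial time for metric costs.
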